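# Covariance Matrix Adaptation on the Sharp Ridge: A Cubic Barrier for the Rank-μ Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance matrix adaptation is the usual remedy proposed for the failure of step length adaptation on ridges. This paper determines how fast the pure rank-$\mu$ update can learn a sharp ridge of sharpness $d$ in large dimension $N$. The population size is fixed, the weights are nonnegative and strictly convex, and mutations across the ridge have bounded mean square length. Step lengths, and learning rates up to $N^{-5/4}$, may otherwise be chosen by any adaptive rule. For $d$ above a power of $N$, learning the ridge is shown to take at least order $N^3\log d$ time steps with high probability. If the learning rate stays above a large multiple of $N^{-2}$, then with high probability the fitness remains bounded forever, although the ridge is concave and has no stationary point. With rescaled mutations, an idealised rule attains the order $N^3\log d$, using a learning rate that is a small multiple of $N^{-2}$.

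**Keywords:** Evolution strategies, covariance matrix adaptation, ridge functions, lower bounds.

## 1 Introduction

Sharp ridges are among the simplest functions on which evolution strategies fail. (Arnold and MacLeod, 2006) compare four step length adaptation mechanisms on ridge functions and find that on the sharp ridge the step length can be driven to zero. They close by asking for a quantitative account of what strategies such as the CMA-ES of (Hansen and Ostermeier, 2001) can and cannot do on ridges. There is good reason for optimism. The sharpness of a ridge can be removed by rescaling one coordinate, so a strategy that learns a covariance matrix has only one direction to learn.

This paper gives such an account for the rank-$\mu$ update of (Hansen et al., 2003) on the sharp ridge. We assume a fixed population size, nonnegative and strictly convex weights, large dimension $N$, learning rates of at most $N^{-5/4}$, and a bound on the mutation strength across the ridge. For sharpness $d$ above a power of $N$, we prove the following.

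1. With high probability, no rule for choosing step lengths and learning rates learns the ridge in fewer than order $N^3\log d$ time steps. This includes rules that know the objective function.
2. With learning rates above a large constant times $N^{-2}$, with high probability the ridge is never learnt and the fitness stays bounded, whatever the step lengths.
3. With rescaled mutations, an idealised rule reduces the effective sharpness to a power of $N$ in order $N^3\log d$ steps, with probability at least $1/2$. Its learning rate during that time is a small constant times $N^{-2}$. Hence neither exponent can be improved.

Earlier work on sharp ridges concerns mostly isotropic mutations. (Herdy, 1992) observes the failure of mutative self-adaptation. (Beyer and Meyer-Nieberg, 2006) and (Beyer and Hellwig, 2012) study self-adaptive and hierarchical strategies through their mean value dynamics. (Glasmachers, 2020) discusses premature convergence of the $(1+1)$-ES on a linear ridge. The linear convergence theory of (Touré et al., 2023) needs smooth level sets. For covariance matrix adaptation, (Akimoto, 2012) and (Gissler, 2024) prove convergence on functions with ellipsoidal level sets. That excessive learning rates make the matrix degenerate is known from experience and motivates default rates of order $N^{-2}$ (Hansen, 2016). We know of no published lower bound or proof of stagnation for the rank-$\mu$ update on a ridge.

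The results reflect two competing effects. Let $c$ be the learning rate. Selection shortens mutations across the ridge, which lengthens the axial direction, relative to the others, at a rate of order $c/N$. On the other hand, the covariance matrix is built from a product of random matrices, and such products degenerate even without selection (Furstenberg, 1963; Newman, 1986). This shortens the axial direction at a rate of order $c^2N$. The difference is at most of order $N^{-3}$, and it is negative for $c\gg N^{-2}$. The work lies in proving this for arbitrary step lengths and arbitrarily ill-conditioned matrices. No stationary state is assumed and no fluctuations are neglected.

Section 2 describes the strategy and collects properties of single steps. Section 3 proves the first two results and Section 4 the third. Section 5 summarises the findings and their limits.

## 2 Preliminaries

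### 2.1 Basic Strategy

The state consists of a search point $\mathbf x\in\mathbb R^N$ and a positive definite matrix $C=AA^T$. Primes denote values after one time step, which proceeds as follows.

1. A mutation strength $\sigma>0$ and a learning rate $c\ge0$ are chosen.
2. Offspring $\mathbf x+\sigma A\mathbf z^{(k)}$, $k=1,\dots,\lambda$, are generated from independent standard normal vectors $\mathbf z^{(k)}$. The index $k;\lambda$ refers to the $k$th best.
3. With $\bar{\mathbf z}=\sum_k w_k\mathbf z^{(k;\lambda)}$, the state becomes
$$\mathbf x'=\mathbf x+c_m\sigma A\bar{\mathbf z},\qquad C'=A\Big(I+c\sum_k w_k\,\mathbf z^{(k;\lambda)}\mathbf z^{(k;\lambda)T}\Big)A^T. \tag{1}$$

The customary update also divides $C'$ by $1+c$. As $\sigma$ is arbitrary, we absorb that factor in it. The constant $c_m\in(0,1]$ is usually 1. Smaller values give rescaled mutations (Beyer, 1998).

The weights are fixed and sum to 1. For some $\mu\le\lambda-2$ they satisfy
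$$w_1>\dots>w_\mu>0=w_{\mu+1}=\dots=w_\lambda,\qquad w_k-2w_{k+1}+w_{k+2}>0\quad(k\le\mu). \tag{2}$$
This is what we mean by strictly convex weights. For every $\lambda\ge3$, it holds for $(1,\lambda)$-selection and for the standard positive weights $w_k\propto\max\{0,\log\frac{\lambda+1}{2}-\log k\}$.

### 2.2 The Sharp Ridge

Write $\mathbf x=(x_1,\mathbf y)$ with $\mathbf y\in\mathbb R^n$ and $n=N-1$, and let $R=\|\mathbf y\|$. The function to be maximised is
$$f(\mathbf x)=x_1-dR,\qquad d\ge2.$$
Initially $C=I$ and $x_1=0$, so positive fitness requires progress along the ridge axis.

Let $S$ be the $n\times n$ block of $C$ that belongs to $\mathbf y$, let $h$ be its largest eigenvalue, and let $v=1/(C^{-1})_{11}$. The *elongation* $\ell=\sqrt{v/h}$ compares the radius of the mutation ellipsoid along the axis with its extent across the ridge. Initially $\ell=1$. The rescaling that removes the sharpness corresponds to $\ell=d$, so $d/\ell$ serves as the effective sharpness.

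A *control* is any rule that chooses $\sigma_t$ and $c_t$ before the offspring of step $t$ are drawn. It may use the entire past, its own randomness, and complete knowledge of $f$. Given $D>0$, it is *admissible* if at all times
$$\sigma_t^2\operatorname{tr}S_t\le D^2,\qquad 0\le c_t\le N^{-5/4}.$$
The length of mutations along the axis is not restricted.

### 2.3 Normalisations

The theorems are stated in the coordinates above. In all lemmas and proofs we divide $x_1$ and $f$ by $d$. Then
$$f=x_1-R,\qquad C_0=\operatorname{diag}(d^{-2},1,\dots,1),\qquad \ell=d\sqrt{v/h}.$$

The distribution of the offspring does not depend on the choice of $A$, so we take
$$A=\begin{pmatrix}\sqrt v&\mathbf a^TS^{1/2}\\0&S^{1/2}\end{pmatrix}.$$
The *tilt* $\mathbf a$ is the regression coefficient of the axial on the transverse part of a mutation. Writing $\mathbf z=(z_1,\mathbf z_\perp)$, those parts are
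$$s_1=\mathbf a\cdot\mathbf s+\sigma\sqrt v\,z_1,\qquad \mathbf s=\sigma S^{1/2}\mathbf z_\perp .$$
With $j$ ranging over the transverse coordinates, define
$$X_j=v\,(S^{-1})_{jj},\qquad X=\sum_jX_j,\qquad \xi=x_1-\mathbf a\cdot\mathbf y.$$
Note that $v/h\le X$, and that $f\le\xi$ if $\|\mathbf a\|\le1$. A state is called *flat* if
$$\|\mathbf a\|+\sqrt X\le N^{-20}.$$

Throughout, $\kappa$ and $K$ denote small and large positive constants that depend only on $\lambda$, the weights and $c_m$. They may change from line to line, and $N$ is assumed large in terms of them. Expectations that concern one step are conditional on the past. We write $Y=O_*(\delta)$ if $(\mathrm E|Y|^p)^{1/p}\le K_p\,\delta$ for every $p<\infty$.

### 2.4 Single Step Performance

We use the inequality of (Carbery and Wright, 2001): a nonzero polynomial $P$ of degree at most two in any number of standard normal variables satisfies
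$$\Pr\big[|P|\le\delta\,(\mathrm EP^2)^{1/2}\big]\le K\sqrt\delta. \tag{3}$$
It is also used to compare rankings in (Gissler, 2026). For $Q(\mathbf z)=\mathbf z^TH\mathbf z+2\mathbf g\cdot\mathbf z$ let $\|Q\|^2=\operatorname{tr}H^2+\|\mathbf g\|^2$, so that $2\|Q\|^2\le\operatorname{Var}Q\le4\|Q\|^2$. Ranking by $Q$ means that smaller values are better.

**Lemma 1** *Let $Q\neq0$ be such a quadratic and let $e(\mathbf z)=O_*(\delta\|Q\|)$. Let $\pi$ and $\tilde\pi$ be the rankings of the offspring by $Q$ and by $Q+e$. If a random variable $Y_\omega=O_*(B)$ is given for each fixed ranking $\omega$, then $|\mathrm EY_\pi-\mathrm EY_{\tilde\pi}|\le KB\delta^{0.9}$.*

*Proof.* For two offspring,
$$\Delta:=Q(\mathbf z)-Q(\tilde{\mathbf z})=(\mathbf z-\tilde{\mathbf z})\cdot\big(H(\mathbf z+\tilde{\mathbf z})+2\mathbf g\big).$$
The two factors are independent. So $\Delta$ is distributed as a normal variable of variance 2 times the independent variable $V=\|H(\mathbf z+\tilde{\mathbf z})+2\mathbf g\|$. Since $\mathrm EV^2\ge2\|Q\|^2$, Eq. (3) applied to $V^2$ gives $\Pr[V\le r\|Q\|]\le Kr$. Hence $\mathrm E(\|Q\|/|\Delta|)^{0.995}\le K$. By Hölder's inequality, the order of the pair changes with probability at most
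$$\mathrm E\big[(|e(\mathbf z)|+|e(\tilde{\mathbf z})|)^{0.99}|\Delta|^{-0.99}\big]\le K\delta^{0.99}.$$
A union bound over pairs and a second use of Hölder's inequality finish the proof. ∎

The quadratic that models the ridge is given by
$$H=\begin{pmatrix}0&0\\0&S\end{pmatrix},\qquad \mathbf g=\frac1\sigma A^T\binom{-R}{\mathbf y}=\frac1\sigma\binom{-R\sqrt v}{S^{1/2}(\mathbf y-R\mathbf a)}. \tag{4}$$

**Lemma 2** *In a flat state, the true ranking may be replaced by the ranking by this $Q$, with or without its term $2g_1z_1$. The expectation of a quantity that is $O_*(B)$ for each fixed ranking then changes by at most $KBN^{-17}$.*

*Proof.* We have $\sigma^2Q=\|\mathbf y+\mathbf s\|^2-R^2-2Rs_1$. The true ranking is by $r=\|\mathbf y+\mathbf s\|-s_1$, or equivalently by $r|r|-R^2$. Now
$$r^2-R^2=\sigma^2Q-2s_1(\|\mathbf y+\mathbf s\|-R)+s_1^2,$$
and $r<0$ implies $r^2\le s_1^2$. So the true ranking is by $Q+e$ with $\sigma^2|e|\le2|s_1|\|\mathbf s\|+3s_1^2$. In a flat state $s_1=O_*(N^{-20}\sigma\sqrt h)$, while $\|\mathbf s\|=O_*(\sigma\sqrt{Nh})$ and $\|Q\|\ge h$. Thus $e=O_*(N^{-19}\|Q\|)$.

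Moreover, $\|\mathbf y-R\mathbf a\|\ge R/2$ and $v\|S^{-1}\|\le X$ give $|g_1|\le2\sqrt X\|\mathbf g\|$. Apply Lemma 1. ∎

Suppose now that offspring are ranked by any function $Q$ with continuous distribution function $F$. Conditioning on one offspring gives
$$\mathrm E\sum_kw_k\,\psi(\mathbf z^{(k;\lambda)})=\mathrm E\big[W(F(Q))\,\psi(\mathbf z)\big],\qquad W(u)=\lambda\sum_kw_k\binom{\lambda-1}{k-1}u^{k-1}(1-u)^{\lambda-k}. \tag{5}$$
Differentiating this Bernstein polynomial and using Eq. (2) gives
$$-W'(u)\ge\kappa(1-u)^{\lambda-2},\qquad W''(u)\ge\kappa(1-u)^{\lambda-3}.$$

If $Q$ has variance $\varsigma^2$ and a positive density $\rho$, put $\rho_u=\rho(F^{-1}(u))$. By Chebyshev's inequality, $\int_{1/4}^{1/2}du/\rho_u=F^{-1}(\frac12)-F^{-1}(\frac14)\le K\varsigma$. Jensen's inequality then gives
$$\int_{1/4}^{1/2}\rho_u\,du\ge\frac\kappa\varsigma,\qquad\int_{1/4}^{1/2}\rho_u^2\,du\ge\frac\kappa{\varsigma^2}. \tag{6}$$

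The next lemma shows that convex weights never select against a direction in which the fitness is linear.

**Lemma 3** *Let offspring be ranked by $Q=Q_0+b\zeta$, where $\zeta$ is one coordinate of $\mathbf z$, $Q_0$ is any function of the others, and $\varsigma^2=\operatorname{Var}Q\in(0,\infty)$. Then*
$$\mathrm E\sum_kw_k\big((\zeta^{(k;\lambda)})^2-1\big)\ge\frac{\kappa b^2}{\varsigma^2},\qquad\text{and for }b\le0\qquad\mathrm E\sum_kw_k\,\zeta^{(k;\lambda)}\ge\frac{\kappa|b|}{\varsigma}.$$
*The same holds with $\tau_k=w_k/(1+cNw_k)$ in place of $w_k$ if $c\le N^{-5/4}$.*

*Proof.* The case $b=0$ is trivial. Otherwise $\rho$ is smooth and positive, and it vanishes at infinity. By Eq. (5) and Gaussian integration by parts, the first expectation equals
$$b^2\int\big(W''(F)\rho^3+W'(F)\rho\rho'\big)=\frac{b^2}2\int_0^1W''(u)\rho_u^2\,du.$$
The second equals $b\int_0^1W'(u)\rho_u\,du$. Now use Eq. (6). Since $cN\le N^{-1/4}$, the $\tau_k$ satisfy Eq. (2) with differences bounded away from zero. ∎

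## 3 Arbitrary Control

### 3.1 Algorithm

This section allows any admissible control. Cumulative step length adaptation, two-point adaptation and exact line searches are all covered once the mutation strength is capped. Without a cap, the results apply up to the first time that $\sigma^2\operatorname{tr}S$ exceeds $D^2$.

**Theorem 1** *Fix weights as in Eq. (2) and $c_m\in(0,1]$. There are constants $K_0,\eta>0$ such that the following holds for $N\ge K_0$, every admissible control, every initial distance $R_0\in[2^{-N}D,D]$, and every $L\in[1,d]$.*

*(a) For every $t$,*
$$\Pr\big[f(\mathbf x_s)>LD\ \text{ or }\ \ell_s>L\ \text{ for some }s\le t\big]\le N^{K_0}\,e^{K_0t/N^3}\,L^{-\eta}.$$

*(b) If $c_t\ge K_0/N^2$ at all times, then with probability at least $1-N^{K_0}L^{-\eta}$,*
$$\sup_tf(\mathbf x_t)\le LD,\qquad\sup_t\ell_t\le L,\qquad\ell_t\to0.$$

For example, take $L=\sqrt d$ and $t=\eta N^3\log d/(4K_0)$ in (a). Up to that time, the elongation stays at most $\sqrt d$ and the fitness at most $\sqrt d\,D$, except with probability $N^{K_0}d^{-\eta/4}$. In (b), $L$ can be a fixed power of $N$, so the total progress has a bound that does not grow with $d$.

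### 3.2 Analysis

Lemma 4 shows that the state stays flat as long as $v/h$ stays small. Lemma 5 bounds the growth of $v/h$ in flat states.

Let $Z$ be the $N\times\lambda$ matrix with columns $\mathbf z^{(k)}$. Denote its first row by $\mathbf p^T$ and the remaining rows by $Z_\perp$. Let $\Lambda$ be the diagonal matrix of the weights that the offspring receive, so that $C'=A(I+cZ\Lambda Z^T)A^T$. For positive semidefinite $\lambda\times\lambda$ matrices $V$ define
$$\phi(V)=\log\det(I+c\Lambda^{1/2}V\Lambda^{1/2}),\qquad\Gamma(V)=c\Lambda^{1/2}(I+c\Lambda^{1/2}V\Lambda^{1/2})^{-1}\Lambda^{1/2}.$$
Then $\Gamma$ is the gradient of $\phi$, and
$$0\preceq\Gamma(V)\preceq cI,\qquad\|\Gamma(V)-\Gamma(\tilde V)\|\le c^2\|V-\tilde V\|,\qquad\Gamma(NI)=c\Lambda_\tau, \tag{7}$$
where $\Lambda_\tau$ is $\Lambda$ with $\tau_k$ in place of $w_k$.

**Lemma 4** *In every state, $a_j'-a_j=O_*(c\sqrt{X_j})$. There is a constant $\eta\in(0,\frac14]$ such that in every flat state*
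$$\mathrm E(X_j')^\eta\le(1-\kappa c^2+N^{-30})X_j^\eta+2N^{40}(v/h)^\eta.$$

*Proof.* Let $\mathbf u$ be the unit vector in the direction of $S^{-1/2}\mathbf e_j$, and let $\zeta=\mathbf u\cdot\mathbf z_\perp$. Then
$$\sqrt v\,A^{-1}\mathbf e_1=(1,\mathbf 0),\qquad\sqrt v\,A^{-1}\mathbf e_j=(-a_j,\sqrt{X_j}\,\mathbf u).$$
Let $\mathbf q\in\mathbb R^\lambda$ list the offspring's values of $\zeta$. Let $Z_r$ contain their $N-2$ coordinates other than $z_1$ and $\zeta$, and put $\Gamma=\Gamma(Z_r^TZ_r)$. By the Schur complement formula, the $(z_1,\zeta)$-block of $(I+cZ\Lambda Z^T)^{-1}$ is the inverse of
$$G=\begin{pmatrix}1+\mathbf p^T\Gamma\mathbf p&\mathbf p^T\Gamma\mathbf q\\\mathbf p^T\Gamma\mathbf q&1+\mathbf q^T\Gamma\mathbf q\end{pmatrix}\succeq I.$$
Since $a_j=-(C^{-1})_{1j}/(C^{-1})_{11}$ and $X_j+a_j^2=(C^{-1})_{jj}/(C^{-1})_{11}$, it follows that
$$a_j'=a_j+\sqrt{X_j}\,\frac{G_{12}}{G_{22}},\qquad Y:=\log\frac{X_j'}{X_j}=\log\frac{G_{11}}{G_{22}}+\log\Big(1-\frac{G_{12}^2}{G_{11}G_{22}}\Big).$$
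This proves the first claim. As $1\le\det G/G_{22}\le G_{11}$, it also gives $|Y|\le c(\|\mathbf p\|^2+\|\mathbf q\|^2)$. In particular $\mathrm Ee^{\eta Y}\le2$, which settles the case $X_j\le N^{40}v/h$.

Suppose then that $X_j>N^{40}v/h$, so that $\|S\mathbf u\|\le N^{-20}h$. Delete from the quadratic of Eq. (4) the term in $z_1$ and the second-degree terms that contain $\zeta$. What remains is $\tilde Q=Q_0+b\zeta$, with $Q_0$ independent of $z_1$ and $\zeta$. By Lemmas 1 and 2, ranking by $\tilde Q$ changes $\mathrm EY$ by at most $KcN^{-17}$. Write $\tilde{\mathrm E}$ and $\mathrm E_0$ for expectations under the rankings by $\tilde Q$ and by $Q_0$, and put $\delta=|b|/\|\tilde Q\|$.

By Eq. (7), $\Gamma=c\Lambda_\tau+O_*(c^2\sqrt N)$. Hence for each ranking
$$Y=Y_1+Y_2,\qquad Y_1=c\,(\mathbf p^T\Lambda_\tau\mathbf p-\mathbf q^T\Lambda_\tau\mathbf q),\qquad Y_2=O_*(c^2\sqrt N).$$
Under the ranking by $Q_0$, the vectors $\mathbf p$ and $\mathbf q$ are standard normal and independent of each other and of $(\Lambda,\Gamma)$. By symmetry, $Y_1$ and $\log(G_{11}/G_{22})$ then have mean zero. Therefore
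$$\mathrm E_0Y_2=\mathrm E_0Y\le-\mathrm E_0\frac{G_{12}^2}{G_{11}G_{22}}\le-\mathrm E_0\operatorname{tr}\Gamma^2+Kc^3\le-\kappa c^2.$$
Applying Lemma 3 to $Y_1$ and Lemma 1 to $Y_2$ yields
$$\tilde{\mathrm E}Y\le-\kappa c\delta^2-\kappa c^2+Kc^2\sqrt N\,\delta^{0.9}.$$
If $\delta\le N^{-0.6}$, the last term is at most $KN^{-0.04}c^2$. Otherwise, as $c\le N^{-5/4}$, it is at most $KN^{-0.09}c\delta^2$. In both cases $\tilde{\mathrm E}Y\le-\kappa c^2$. For the true ranking we obtain
$$\mathrm Ee^{\eta Y}\le1-\eta\kappa c^2+KcN^{-17}+K\eta^2c^2,$$
and a small constant $\eta$ gives the claim. ∎

Selection for short transverse mutations can be made strong by choosing $\sigma$ large. However, large steps push the search point away from the axis. The following potential accounts for both effects.

Let $h_i$ be the eigenvalues of $S$, and define $\theta$ by $\sum_i\theta/(h_i+\theta)=n/2$. Then $\theta\le h$, and at least $n/3$ of the $h_i$ are at least $\theta/3$. Put
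$$\Theta=\log\theta-\frac2n\log\det(I+\theta S^{-1}),\qquad M=S+\theta^2\Big(S^{-1}+\frac{\mathbf a\mathbf a^T}v\Big),\qquad U=\log(\mathbf y^TM^{-1}\mathbf y).$$
The chosen $\theta$ maximises the expression that defines $\Theta$. The matrix in large parentheses is the transverse block of $C^{-1}$. Since $R_0>0$, almost surely $\mathbf y\ne\mathbf 0$ at all times.

**Lemma 5** *There is a constant $K_1$ such that, with $\beta=K_1/N^2$ and $\Xi=\Theta-\log v+\beta U$, in every flat state*
$$\mathrm Ee^{-(\Xi'-\Xi)}\le\exp\big(K/N^3-\kappa c^2N\big).$$

*Proof.* Let $P=\theta(S+\theta I)^{-1}$, which has trace $n/2$. Let $J=\mathbf y^TM^{-1}\mathbf y/\sigma^2$ and $\sigma^*=N/\sqrt{J+N}$. The latter plays the role of a normalised mutation strength.

*Step 1: the strength of selection.* We claim that
$$\mathrm E\operatorname{tr}(\Lambda Z_\perp^TPZ_\perp)-n/2\ge-K(1+\sigma^*). \tag{8}$$
By Lemma 2 we may rank by the quadratic $Q$ of Eq. (4). Let
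$$J_1=\mathbf g^T(\theta^2I+H^2)^{-1}\mathbf g=\sup_{\mathbf r}\big(2\mathbf r\cdot\mathbf g-\theta^2\|\mathbf r\|^2-\|H\mathbf r\|^2\big).$$
For $\mathbf r=A^{-1}(0,\tilde{\mathbf r})$ the bracket equals $2\tilde{\mathbf r}\cdot\mathbf y/\sigma-\tilde{\mathbf r}^TM\tilde{\mathbf r}$. Hence $J_1\ge J$.

In an eigenbasis of $H$, including its zero eigenvalue,
$$|\mathrm Ee^{\mathrm isQ}|=\prod_i(1+4s^2h_i^2)^{-1/4}\exp\Big(-\sum_i\frac{2s^2g_i^2}{1+4s^2h_i^2}\Big).$$
With $r=2\theta s$, this is at most $(1+r^2/9)^{-n/12}\exp(-\min\{r^2,1\}J_1/2)$. By Fourier inversion, $Q$ has a continuous density with
$$\rho\le\frac K{\theta\sqrt{J_1+N}}.$$
By Eq. (5) and integration by parts, the left side of Eq. (8) equals
$$2\,\mathrm E\big[W'(F(Q))\,\rho(Q)\,(\mathbf z_\perp^TPS\mathbf z_\perp+\mathbf g_\perp^TP\mathbf z_\perp)\big].$$
Since $\operatorname{tr}PS=\theta n/2$ and $\|P\mathbf g_\perp\|\le\theta\sqrt{J_1}$, Eq. (8) follows.

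*Step 2: the change of the matrix.* Using the old $\theta$ in the maximum that defines $\Theta'$ gives
$$\Theta'-\Theta\ge V_0:=\frac2n\Big(\phi(Z_\perp^TZ_\perp)-\phi\big(Z_\perp^T(I-P)Z_\perp\big)\Big)\ge0.$$
The two arguments are within $O_*(\sqrt N)$ of $nI$ and $(n/2)I$. By Eq. (7),
$$V_0=\frac2n\sum_k\log\frac{1+cnw_k}{1+cnw_k/2}+\frac{2c}n\Big(\operatorname{tr}(\Lambda Z_\perp^TPZ_\perp)-\frac n2\Big)+O_*(c^2\sqrt N).$$
The first term is $c-\frac34c^2n\sum_kw_k^2+O(c^3N^2)$.

The Schur complement formula also gives
$$v'/v=1+\mathbf p^T\Gamma\mathbf p,\qquad\Gamma=\Gamma(Z_\perp^TZ_\perp)=c\Lambda_\tau+O_*(c^2\sqrt N). \tag{9}$$
By Lemma 2 the ranking may be taken to be independent of $\mathbf p$. Therefore
$$\mathrm E\,\mathbf p^T\Gamma\mathbf p\le c-c^2N\sum_kw_k^2+K(c^3N^2+c^2\sqrt N+cN^{-17}).$$
So $\Theta-\log v$ increases by at least $V_1:=V_0-\mathbf p^T\Gamma\mathbf p$. The terms $c$ cancel, and the terms in $\sum_kw_k^2$ leave a positive remainder. With Eq. (8) we obtain
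$$\mathrm EV_1\ge\kappa c^2N-Kc(1+\sigma^*)/N,\qquad V_1=O_*(c),\qquad V_1\ge-c\|\mathbf p\|^2. \tag{10}$$

*Step 3: the cost of large steps.* We have $C\preceq C'\preceq(1+c\|Z\|^2)C$. Hence $\theta\le\theta'\le(1+c\|Z\|^2)\theta$ and $M'\preceq(1+c\|Z\|^2)^2M$.

Split the step into its components parallel and orthogonal to $\mathbf y$ in the inner product given by $M^{-1}$. This gives
$$\mathbf y'^TM^{-1}\mathbf y'/\sigma^2=(\sqrt J+\zeta)^2+c_m^2\,\bar{\mathbf z}_\perp^T\hat P\bar{\mathbf z}_\perp,$$
where $\zeta=O_*(1)$ because $M\succeq S$. The matrix $\hat P\succeq0$ differs from $S^2(S^2+\theta^2I)^{-1}$ by a matrix of rank at most two. It thus has at least $n/3-2$ eigenvalues of size at least $1/10$.

Project the vectors $\mathbf z_\perp^{(k)}$ onto the corresponding eigenspace. The squared distance of each projection from the span of the others is $\chi^2$-distributed with at least $N/4$ degrees of freedom. Let $B$ be $c_m^2w_1^2/10$ times the smallest of these $\lambda$ squared distances. Whatever the ranking, $c_m^2\bar{\mathbf z}_\perp^T\hat P\bar{\mathbf z}_\perp\ge B$. Moreover $B=O_*(N)$ and $\mathrm E(N/B)^8\le K$.

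With $J_2=(\sqrt J+\zeta)^2+B$ we obtain
$$U'-U\ge V_2:=\min\{\log(J_2/J),1\}-2c\|Z\|^2.$$
The ratio $(J+N)/J_2\le2+(2\zeta^2+N)/B$ has a bounded fourth moment, and $\mathrm E[J_2/B]\le K(J+N)/N$. The minimum in $V_2$ is at least $1-J/J_2\ge(B+2\sqrt J\zeta)/J_2$. By the inequalities of Jensen and Cauchy–Schwarz,
$$\mathrm EV_2\ge\frac{\kappa N}{J+N}-\frac K{\sqrt{J+N}}-KcN\ge\frac{\kappa\sigma^{*2}-K}N-KcN. \tag{11}$$
The same moment bound shows that $\mathrm Ee^{2|V_2|}\le K$.

*Step 4: combination.* We have $\Xi'-\Xi\ge V:=V_1+\beta V_2$. With $c^*=cN^2$, Eqs. (10) and (11) give
$$N^3\,\mathrm EV\ge\kappa c^{*2}-Kc^*(1+\sigma^*)+K_1(\kappa\sigma^{*2}-K-Kc^*).$$
Choose $K_1$ so large that $Kc^*\sigma^*\le\kappa c^{*2}/2+K_1\kappa\sigma^{*2}$ for all $c^*$ and $\sigma^*$. With new constants, $\mathrm EV\ge\kappa c^2N-K/N^3$. Finally, the moment bounds on $V_1$ and $V_2$ give
$$\mathrm Ee^{-V}\le1-\mathrm EV+\mathrm E\big[V^2e^{\max\{-V,0\}}\big]\le1-\mathrm EV+K(c^2+\beta^2).$$
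For large $N$, the last term is absorbed by the bound on $\mathrm EV$. ∎

We now accumulate these estimates over time. Define
$$I_t=\sqrt{X_t}\,(1+|\bar z_{1,t}|)+\|\mathbf a_{t+1}-\mathbf a_t\|.$$
By Lemma 4, $I_t=O_*(\sqrt{X_t})$. We have $\mathbf a_0=\mathbf 0$ and $\xi'-\xi=c_m\sigma\sqrt v\,\bar z_1-(\mathbf a'-\mathbf a)\cdot\mathbf y'$. Therefore
$$\|\mathbf a_t\|+\sqrt{X_t}\le\sum_{s\le t}I_s,\qquad|\xi_{t+1}-\xi_t|\le I_t(R_{t+1}+D). \tag{12}$$

Let $T$ be any stopping time before which all states are flat and $c_t\ge c_{\min}\ge0$. Put $m_t=\mathrm E[\sum_jX_{j,t}^\eta;\,t\le T]$, so that $m_0=nd^{-2\eta}$. Lemma 4 gives
$$\begin{aligned}m_{t+1}&\le(1-\kappa c_{\min}^2+N^{-30})\,m_t+2N^{41}\,\mathrm E[(v_t/h_t)^\eta;\,t<T],\\ \mathrm E[I_t^{2\eta};\,t\le T]&\le Km_t.\end{aligned} \tag{13}$$

*Proof of Theorem 1.* Let $T$ be the first time at which the state is not flat. By Lemma 5,
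$$\mathrm E[e^{-(\Xi_t-\Xi_0)};\,t\le T]\le e^{\gamma t}.$$
Here $\gamma=K/N^3$ in case (a). In case (b) we may take $\gamma=-1/N^3$ if $K_0$ is large enough.

As $S_t\succeq I$, we have $\theta_t\ge1$ and $M_t\succeq2I$, with equality at $t=0$. Also $\Theta_t\le\log h_t$ and $\Theta_0=-\log4$. It follows that
$$v_t/h_t\le4d^{-2}\,e^{-(\Xi_t-\Xi_0)}\,(R_t/R_0)^{2\beta}.$$
Admissibility gives $\mathrm ER_t\le K(t+1)D\le K(t+1)2^NR_0$. By the inequalities of Hölder and Jensen,
$$\mathrm E[(v_t/h_t)^\eta;\,t\le T]\le K(t+1)\,d^{-2\eta}e^{\eta\gamma t}.$$
Inserting this in Eq. (13) yields $m_t\le N^K(t+1)^2d^{-2\eta}e^{\tilde\gamma t}$, with $\tilde\gamma=K/N^3$ in case (a) and $\tilde\gamma=-\kappa/N^4$ in case (b).

Let $\mathcal I=\sum_{s\le\min\{t,T\}}(s+2)^3I_s$, where $t=\infty$ in case (b). The power $2\eta$ is subadditive, and $(t+2)^6\le N^Ke^{t/N^3}$. Hence
$$\mathrm E\,\mathcal I^{2\eta}\le N^Kd^{-2\eta}e^{Kt/N^3}\ \text{ in case (a)},\qquad\mathrm E\,\mathcal I^{2\eta}\le N^Kd^{-2\eta}\ \text{ in case (b)}.$$
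The variable $\mathcal R=1+\sup_sR_s/(D(s+1)^3)$ has mean at most $K$. By Markov's inequality, the event
$$\mathcal I\le N^{-20}\sqrt L/d,\qquad\mathcal R\le\sqrt L$$
fails with at most the probability stated in the theorem.

On this event, Eq. (12) shows that all states up to time $t$ are flat. For $s\le t$ it then gives
$$d\,f(\mathbf x_s)\le d\,\xi_s\le d\,D\,\mathcal R\,\mathcal I\le LD,\qquad\ell_s\le d\,I_s\le L.$$
In case (b) the series $\mathcal I$ converges, so $\ell_s\to0$. Since $d\,f$ is the fitness in the original coordinates, the theorem follows. ∎

## 4 A Control of Optimal Order

### 4.1 Algorithm

The control considered here uses the location of the ridge. Its purpose is to show that the exponents in Theorem 1 are exact. It is described in normalised coordinates and has parameters $\varepsilon$, $\kappa_0$ and $\nu=N^{-K_2}$.

1. Set $c=\kappa_0/N^2$, and choose $\sigma$ such that $\|\mathbf g\|=\varepsilon\operatorname{tr}S$ in Eq. (4). This is a form of constant normalised mutation strength. Continue until the first time $T$ at which $v/h\ge\nu$, or the state is not flat, or $R>\varepsilon D/2$.
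2. From time $T$ on, set $c=0$ and $\sigma^2\operatorname{tr}S=D^2$.

In a flat state $\sigma\|\mathbf g\|\le2R\sqrt h$. Thus $\sigma\sqrt{\operatorname{tr}S}\le2R/\varepsilon\le D$ in the first phase, and the control is admissible.

**Theorem 2** *Fix weights as in Eq. (2). For every sufficiently small constant $c_m$ there are constants $\varepsilon,\kappa_0,K_2,K_3$ such that the following holds for $N\ge K_3$, $d\ge2$ and $0<R_0\le D/K_3$. With probability at least $1/2$, the control above has*
$$T\le K_3N^3\log d,\qquad\ell_T\ge d/N^{K_3},$$
*and*
$$f(\mathbf x_t)\ge t\,dD/N^{K_3}\qquad\text{for all }t\ge K_3N^3\log d+N^{K_3}.$$

### 4.2 Analysis

The first lemma shows that the chosen mutation strength makes selection prefer short mutations while still using the gradient. The second describes the second phase.

**Lemma 6** *There is a constant $\varepsilon>0$ such that, if $\|\mathbf g\|=\varepsilon\operatorname{tr}S$ and offspring are ranked by the quadratic of Eq. (4), then*
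$$\mathrm E\sum_kw_k\|\mathbf z^{(k;\lambda)}\|^2\le N-\kappa,\qquad\mathrm E\,\mathbf g\cdot\bar{\mathbf z}\le-\kappa\operatorname{tr}S.$$
*The constants $\varepsilon$ and $\kappa$ do not depend on $c_m$.*

*Proof.* Scale $Q$ so that $\operatorname{tr}S=1$. Then $\operatorname{Var}Q\le6$ for $\varepsilon\le1$. As $g_1\ne0$, the density of $Q$ is smooth and positive. By Eq. (3), for $r>0$,
$$F(r)\le\Pr[\mathbf z^TH\mathbf z\le2r]+\Pr[2|\mathbf g\cdot\mathbf z|\ge r]\le K\sqrt r+K\varepsilon/r.$$
Thus $u_0:=F(0)\le K\varepsilon^{1/3}$, and $F^{-1}(\frac14)\ge\kappa$ uniformly for small $\varepsilon$. Write
$$W(u)=W(\max\{u,u_0\})+\int_0^{u_0}|W'(r)|\,\mathbf 1_{\{u\le r\}}\,dr$$
and consider the contributions of the two parts to $\mathrm E[W(F(Q))(N-\|\mathbf z\|^2)]$.

Since $\mathbf z\cdot\nabla Q=Q+\mathbf z^TH\mathbf z\ge Q$, integration by parts and Eq. (6) show that the first part contributes at least
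$$\int_{u_0}^1|W'(u)|\,\rho_u\,F^{-1}(u)\,du\ge\kappa.$$

For the second part, the set $\mathcal K=\{F(Q)\le r\}$ is convex and has probability $r$. A standard normal vector conditioned on a convex set has covariance at most $I$ (Brascamp and Lieb, 1976). With the Cauchy–Schwarz inequality this gives
$$\mathrm E[N-\|\mathbf z\|^2;\,\mathcal K]\ge-r\,\|\mathrm E[\mathbf z\mid\mathcal K]\|^2\ge-1.$$
The second part therefore contributes at least $-Ku_0$. Fixing a small $\varepsilon$ proves the first claim.

For the second claim let $u_\pm=F(Q(\pm\mathbf z))$, which are uniform on $[0,1]$. Then
$$2\,\mathrm E\,\mathbf g\cdot\bar{\mathbf z}=\mathrm E[(W(u_+)-W(u_-))\,\mathbf g\cdot\mathbf z].$$
The integrand is nonpositive because $Q(\mathbf z)-Q(-\mathbf z)=4\mathbf g\cdot\mathbf z$. With probability at least $0.6$, both $u_\pm$ lie in $[0.05,0.95]$ and $|\mathbf g\cdot\mathbf z|\ge\varepsilon/4$.

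If in addition $|u_+-u_-|\le\delta$, where $\delta\le0.025$, then $F^{-1}(u_++\delta)-F^{-1}(u_+-\delta)\ge\varepsilon$. The integral of this difference over $u_+\in[0.05,0.95]$ is at most
$$2\delta\big(F^{-1}(0.975)-F^{-1}(0.025)\big)\le K\delta.$$
So this case has probability at most $K\delta/\varepsilon$, which is at most $0.2$ for a small constant $\delta$. Hence with probability at least $0.4$ the integrand is at most $-\kappa\delta\varepsilon$. ∎

**Lemma 7** *Start from a state with $\|\mathbf a\|\le\frac12$, $v\le h$, $0<R\le D$ and $|\xi|\le D$, and keep $c=0$ and $\sigma^2\operatorname{tr}S=D^2$. There is a constant $\kappa$ such that, with $\varphi=\kappa Dv/(Nh)$ and probability at least $0.8$, we have $f(\mathbf x_t)\ge\varphi t/2$ for all $t\ge K(D/\varphi)^2$.*

*Proof.* We have $f=\xi-\Phi(\mathbf y)$, where $\Phi(\mathbf y)=\|\mathbf y\|-\mathbf a\cdot\mathbf y$ is nonnegative, convex and 2-Lipschitz. Offspring are ranked by $Q=\Phi(\mathbf y+\mathbf s)-\sigma\sqrt v\,z_1$, whose variance is at most $5D^2$. By Lemma 3,
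$$\mathrm E[\xi'-\xi]\ge\kappa\sigma^2v/D\ge2\varphi$$
for a suitable constant in $\varphi$. Also $\xi'-\xi=O_*(D)$.

Given $\Phi(\mathbf y+\mathbf s)$, the mean of $W(F(Q))$ is a nonincreasing function of that value. Hence the two have nonpositive covariance. Convexity and Eq. (5) give
$$\mathrm E\Phi(\mathbf y')-\Phi(\mathbf y)\le c_m\big(\mathrm E\Phi(\mathbf y+\mathbf s)-\Phi(\mathbf y)\big)\le D^2/(2R).$$
Consequently $\mathrm E\Phi(\mathbf y')^2\le\Phi(\mathbf y)^2+KD^2$.

By Doob's maximal inequalities, the probability that $\Phi$ or the absolute value of the martingale part of $\xi$ exceeds $\varphi2^{i-1}$ before time $2^{i+1}$ is at most $K2^{-i}(D/\varphi)^2$. Summing over large $i$ shows that, with probability at least $0.8$, both are at most $\varphi t/2$ for all $t\ge K(D/\varphi)^2$. Then $f(\mathbf x_t)\ge\varphi t-D\ge\varphi t/2$. ∎

*Proof of Theorem 2.* Take $\varepsilon$ from Lemma 6. It suffices to show that, with probability at least $0.7$, the first phase ends within $KN^3\log d$ steps in a state that has $v/h\ge\nu$ and meets the assumptions of Lemma 7. This is immediate if $d^{-2}\ge\nu$, so assume otherwise.

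*Step 1: duration.* Let $K_2\ge40$ and $\omega=N^{40}\nu$. Define
$$\Psi=\log\det(I+\omega S/v)\ge0,\qquad P=\omega S(vI+\omega S)^{-1}.$$
Concavity of $\log\det$ and Eq. (9) give
$$\Psi'-\Psi\le\operatorname{tr}\Big[P\Big(\frac v{v'}(I+cZ_\perp\Lambda Z_\perp^T)-I\Big)\Big]\le c\operatorname{tr}(\Lambda Z_\perp^TPZ_\perp)-c\,\mathbf p^T\Lambda\mathbf p\operatorname{tr}P+O_*(c^2N^2).$$
Use coordinates $z_2,\dots,z_N$ in an eigenbasis of $S$, and let $P_i$ be the corresponding eigenvalues of $P$. Let $\Delta_i=\mathrm E\sum_kw_k(z_i^{(k;\lambda)})^2-1$ under the ranking by $Q$. Before time $T$, Lemma 2 gives
$$\mathrm E[\Psi'-\Psi]\le c\Big(\sum_{i\ge1}\Delta_i-(1+\operatorname{tr}P)\Delta_1-\sum_{i\ge2}(1-P_i)\Delta_i\Big)+KcN^{-16}+Kc^2N^2.$$
The first sum is at most $-\kappa$ by Lemma 6, and $\Delta_1\ge0$ by Lemma 3. For $i\ge2$ there are two cases.

- If $h_i\le N^{-20}h$, delete the term $h_iz_i^2$ from $Q$. Lemmas 1 and 3 then give $\Delta_i\ge-KN^{-17}$.
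- Otherwise $1-P_i\le v/(\omega h_i)\le N^{-20}$, and $|\Delta_i|\le K$.

Thus $\mathrm E[\Psi'-\Psi]\le-\kappa c$ if $\kappa_0$ is small. Since $\Psi_0\le3n\log d$, we get $\mathrm ET\le KN^3\log d$. So $T\le KN^3\log d$ with probability at least $0.9$, for a larger $K$.

*Step 2: the state stays flat.* The function $1-e^{-\eta\Psi/n}$ is concave in $\Psi$ and takes values in $[0,1]$. Before time $T$, its expected change is at most $-(\eta\kappa c/n)e^{-\eta\Psi/n}$. Also $\Psi\le n\log(2\omega h/v)$ before time $T$, that is, $v/h\le2\omega e^{-\Psi/n}$. Hence
$$\sum_t\mathrm E[(v_t/h_t)^\eta;\,t<T]\le(2\omega)^\eta\,\frac n{\eta\kappa c}.$$
Summing Eq. (13) over $t$, with $c_{\min}=c$ and $m_0\le n\nu^\eta$, gives
$$\mathrm E\Big(\sum_{t\le T}I_t\Big)^{2\eta}\le N^K\nu^\eta,$$
where $K$ does not depend on $K_2$. For large $K_2$, therefore, $\sum_{t\le T}I_t\le N^{-20}$ with probability at least $0.9$.

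*Step 3: the distance stays bounded.* The inequality $R'-R\le(R'^2-R^2)/(2R)$ gives
$$f(\mathbf x)-f(\mathbf x')\le\frac{\sigma^2}{2R}\,Q(c_m\bar{\mathbf z}).$$
Before time $T$, Lemmas 2 and 6 give $\mathrm EQ(c_m\bar{\mathbf z})\le(\lambda c_m^2-\kappa c_m)\operatorname{tr}S$, with $\kappa$ independent of $c_m$. For small $c_m$ this is nonpositive.

Let $\Phi=R-\mathbf a\cdot\mathbf y$. Before time $T$ we have $\Phi\ge R/2$ and
$$|\Phi'|\le(R'-\mathbf a\cdot\mathbf y')+\|\mathbf a'-\mathbf a\|R'\le\Phi+f(\mathbf x)-f(\mathbf x')+I_t(R'+\sigma\sqrt h).$$
As $R'+\sigma\sqrt h=O_*(R)$, it follows that $\mathrm E|\Phi'|\le(1+K\sqrt X)\Phi$. So $|\Phi_t|\exp(-K\sum_{s<t}\sqrt{X_s})$, stopped at $T$, is a nonnegative supermartingale. With probability at least $0.9$ it never exceeds $10R_0$.

The events of the three steps hold together with probability at least $0.7$. In that case all states up to and including time $T$ are flat by Eq. (12). They also have $R_t\le40R_0\le\varepsilon D/2$ if $K_3$ is large. The first phase must therefore have ended because $v/h\ge\nu$. Eq. (12) gives $|\xi_T|\le D$, so Lemma 7 applies with $\varphi\ge\kappa D\nu/N$. Multiplying the fitness by $d$ completes the proof. ∎

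## 5 Summary and Conclusions

Under the assumptions of Section 2, for large $N$ and for $d$ above a power of $N$, the findings for the rank-$\mu$ update on the sharp ridge are as follows.

**Learning the ridge takes cubic time.** No admissible control raises the elongation to $\sqrt d$ in fewer than order $N^3\log d$ steps, except with small probability. Better adaptation of the step length or of the learning rate cannot change this. For small $c_m$, the order is attained. For the time to reach fitness $dD$, the two bounds agree up to a constant factor and an additive term that does not depend on $d$.

**Learning too fast is worse than not learning.** By Lemma 7, a strategy with fixed isotropic mutations progresses at a small positive rate on every sharp ridge. With learning rates above $K_0/N^2$, the fitness instead stays bounded with high probability. Enforcing a minimal mutation strength does not help, since Theorem 1 covers such rules.

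The constants have not been optimised, and the proofs do not say at which dimensions these effects become visible. The upper bound relies on an idealised control and on rescaled mutations. Growing populations, equal weights with $\mu>1$, negative weights, and rules that select among offspring or runs with different mutation strengths are not covered. Nor is the rank-one update with an evolution path, which is part of the full CMA-ES. Whether that path overcomes the cubic barrier is the most important question left open.
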